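# A Dimension-Free Bound for Branching Adaptive Surrogate Search, with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of adaptive random search, a cost linear in the dimension $d$ is regarded as the ideal. Maneekul, Zabinsky and Pedrielli obtained such a bound, $1+(d/B)\ln(LD/\epsilon)$, for Branching Adaptive Surrogate Search Optimization (BASSO), where $B$ is a lower bound on the bettering probability. We remove the factor $d$. If the subregion probabilities are evaluated at an adaptively chosen target instead of the incumbent, a subset of their hypotheses gives the bound $1+(1+\ln(LD/\epsilon))/C_B$. Here $C_B\ge B/e$ is the capacity of a Z-channel. As $d$ grows, the best leading constant attainable by any algorithm under their hypotheses tends to $1/C_B$. We also give a parameter-free variation and the exact worst case of the original rule.

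**Keywords:** Black-box global optimization, Adaptive random search, Surrogate model, Probabilistic bisection, Finite-time analysis

## 1 Introduction

When an objective function is available only through a simulation or an experiment, the cost of optimizing it is the number of evaluations. Problems with many decision variables make it important to know how this number depends on the dimension, and which properties of the sampling distribution control it.

Conceptual algorithms are one way to study the question. Pure Adaptive Search (PAS) samples uniformly from the improving set, and its expected number of iterations is linear in the dimension [2, 3]. Hesitant Adaptive Search (HAS) keeps this property when improvement occurs only with a certain *bettering probability* [4]. Related analyses cover Boltzmann sampling [5] and noisy evaluations [6]. For the special case of a linear objective on a convex body, annealing needs only about $\sqrt d$ temperatures [7].

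Maneekul, Zabinsky and Pedrielli [1] extended this theory to partitioning and surrogate models. Their framework, BASSO, selects a subregion using a probability vector $\tilde p(y)$ indexed by an objective value $y$, and sets $y$ equal to the incumbent. For an $L$-Lipschitz function on a convex domain of diameter $D$, a comparison with HAS bounds the expected number of evaluations needed to come within $\epsilon$ of the minimum $y_*$:

$$
\mathbb E[N(y_*+\epsilon)]\le 1+\frac dB\ln\frac{LD}{\epsilon}. \tag{1}
$$

We know of no bound sublinear in $d$ under hypotheses of this kind. *Is the factor $d$ forced by the hypotheses, or only by the way the algorithm uses them?*

Our main contribution shows that it comes from the choice of the incumbent as parameter. We keep the partition, the family $\tilde p(\cdot)$ and the surrogate, and evaluate $\tilde p$ at a target below the incumbent. This gives

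$$
\mathbb E[N(y_*+\epsilon)]\le 1+\frac{1+\ln(LD/\epsilon)}{C_B},
\qquad C_B=\ln\!\big(1+B(1-B)^{(1-B)/B}\big)\ge\frac Be. \tag{2}
$$

Bound (2) is smaller than (1) whenever $d\ge4$ and $LD/\epsilon\ge9$. For $d=1000$, $B=0.1$ and $LD/\epsilon=10^6$, the two bounds are about 391 and 138,000. The hypotheses can also be weakened:

- Convexity and the second surrogate assumption of [1] are not needed.
- The ratio assumption, which the experiments in [1] show to be violated in practice, can be dropped at the price of replacing $\epsilon$ by $2\epsilon$.

Our second contribution is a matching lower bound. For any $\eta>0$ and any sufficiently large fixed dimension, every algorithm needs $(1-\eta)\ln(LD/\epsilon)/C_B$ evaluations as $\epsilon\to0$, on problems satisfying all the sampling assumptions of [1]. We also give a rule that needs none of $B,L,D,\epsilon$, and we treat samplers that are reliable only near the incumbent.

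Several of the tools are classical. Target values are used in response-surface methods [8, 9]. Our first rule is the probabilistic bisection of Horstein [10] and Burnashev and Zigangirov [11], in the posterior-matching form [12] for the Z-channel. Its logarithmic potential is standard. The closest analysis we know is by Gretta and Price [13], who attain capacity for fixed coins with asymmetric two-sided noise. Here the noise is one-sided and may depend on the whole history. Our third rule and its potential follow success-based step-size control [14, 15]. Lemma 2 is a variant of the converse for variable-length feedback codes [16].

Like (1), the results are conceptual. They do not construct a sampler with a large $B$, and for a practical sampler $B$ may decrease with $d$.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs worst-case problems, and Section 5 concludes.

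## 2 Target-Level BASSO

We study

$$
\min_{x\in S}f(x), \tag{P}
$$

where $S\subset\mathbb R^d$ is finite, or compact with positive volume. The function $f$ is measurable, with minimum $y_*$ and maximum $y^*$. We do not require a unique minimizer. Following [1], $v_\sigma$ is the volume or cardinality of a set $\sigma$, and $v_\sigma(y)$ is that of $\{x\in\sigma:f(x)\le y\}$.

### 2.1 Framework

At each iteration there is a partition $\sigma_1,\dots,\sigma_m$ of $S$, and a probability vector $\tilde p(t)$ on its subregions for each real $t$. Both may depend on the past. For $t\le y_*$ the vector $\tilde p(t)$ is arbitrary.

**Step 0: Initialize.** Take any initial partition. Draw $X_0$ uniformly from $S$, and set $Y_0=f(X_0)$ and $k=1$.

**Step 1: Choose a target.** Compute $t_k\le Y_{k-1}$ from past observations.

**Step 2: Sample.** Select a subregion according to $\tilde p(t_k)$. Generate $X_k$ in it, uniformly or with a surrogate, and set $Y_k=\min\{Y_{k-1},f(X_k)\}$.

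**Step 3: Branch and update.** Refine the partition by any strategy and update $\tilde p(\cdot)$. Increase $k$ and return to Step 1.

The analysis of [1] concerns the *incumbent rule* $t_k=Y_{k-1}$. As in that analysis, an iteration costs one evaluation. We refer to Step 2 as a *call*, and say that it *succeeds* if $f(X_k)\le t_k$. We write $Y$ for the current incumbent and $N(y)=1+\min\{k:Y_k\le y\}$.

### 2.2 Variations

For $0<\beta<1$, put $\rho=(1-\beta)^{(1-\beta)/\beta}$ and

$$
C_\beta=\ln(1+\beta\rho),\qquad q_\beta=\frac{\rho}{1+\beta\rho},\qquad \lambda_\beta=-\frac{\ln(1-\beta)}{\beta}.
$$

Appendix A collects the properties of these constants. We consider three ways to carry out Step 1.

**a: Quantile target.** The inputs are $\beta$ and a probability density $w$ on $(-\infty,Y]$, which represents a guess about $y_*$. The target $t$ is the $q_\beta$-quantile of $w$. If the call fails, multiply $w$ by $1-\beta$ on $(-\infty,t]$. After every call, set $w$ to zero above the new incumbent and renormalize, stopping if no mass remains.

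**b: Audited target.** This variation has no inputs. Let $F(y)=1/(1+Y_0-y)$ for $y\le Y_0$. Keep numbers $u_1,u_2,\dots$, called *claims*, all initially equal to 1. Claim $i$ is *standing* while $F(Y)>u_i$. Epoch $j=1,2,\dots$ has two parts.

1. For each standing claim with $u_i>0$, call the target $F^{-1}(u_i)$ up to $\lfloor 2^j/(i(i+1))\rfloor$ times, stopping at a success.
2. Let $i$ be the least index whose claim is not standing. Run variation a for $2^j$ calls, with $\beta=\min\{1/2,\,2e\cdot2^{i-j}\}$ and initial density proportional to $F'$ on $(-\infty,Y]$. Then set $u_i=F(Y)-\exp(-2^i)$.

**c: Step target.** The inputs are $B$ and $\epsilon$. Start with $\delta=\epsilon$ and use the target $Y-\delta$. Multiply $\delta$ by $e$ after a success and by $e^{-B/2}$ after a failure.

## 3 Analysis

We first reduce the hypotheses of [1] to a single weaker assumption. Theorems 1 and 2 give dimension-free bounds under that assumption. Theorem 3 treats samplers that are reliable only near the incumbent, and Theorem 4 sharpens the bound for the incumbent rule. Corollaries 1 and 2 specialize to Lipschitz functions and finite domains.

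For the current partition, define

$$
G_t(y)=\sum_i\tilde p_i(t)\frac{v_{\sigma_i}(y)}{v_{\sigma_i}},\qquad b(z)=G_z(z).
$$

Thus $b$ is the bettering probability of [1]. Fix $0<B<1$. The following conditions are required at every iteration, with probabilities taken conditionally on the past.

- **(H1)** For $y_*<t\le t'\le y^*$ and $y_*<y\le z\le y^*$, we have $G_t(y)/G_t(z)\ge G_{t'}(y)/G_{t'}(z)$. Also $\tilde p_i(y^*)=v_{\sigma_i}/v_S$.
- **(H2)** Given that $\sigma_i$ is selected, $P(f(X)\le y)\ge v_{\sigma_i}(y)/v_{\sigma_i}$ for $y_*<y<Y$.
- **(H3)** $b(z)\ge B$ for $y_*+\epsilon<z\le y^*$.

Condition (H1) is Assumption 1.3 of [1], together with the normalization used in the proof of their Theorem 1. Condition (H2) is their Assumption 2.1. Condition (H3) is the hypothesis of their Corollary 1. It is stated there for the whole range of $z$, and we use it at levels below the incumbent. Their Assumption 2.2 is never used.

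**Assumption 1: Reaching a target.** There are $a\in\mathbb R$ and $\epsilon>0$ such that, whenever $Y>a+\epsilon$, a call with target $t\in(a,Y)$ satisfies

$$
P\big(f(X)\le\max\{t,a+\epsilon\}\mid\text{past}\big)\ge B.
$$

The algorithm does not know $a$. The assumption remains true if $\epsilon$ is increased.

**Lemma 1.** *Conditions (H2) and (H3) imply Assumption 1 with $a=y_*+\epsilon$. If (H1) also holds, they imply it with $a=y_*$.*

**Proof.** By (H2), a call with target $t$ has $P(f(X)\le y)\ge G_t(y)$ for $y_*<y<Y$. For $t>y_*+\epsilon$, take $y=t$ and use (H3).

Now let $y_*<t\le y_*+\epsilon<y\le y^*$. Condition (H1) with $t'=y$ and $z=y^*$ gives $G_t(y)\ge G_y(y)\ge B$. Right-continuity of $G_t$ then gives $G_t(y_*+\epsilon)\ge B$. ∎

We state the main theorem for arbitrary samplers, with a term that accounts for violations of Assumption 1. Write $N=N(a+\epsilon)$. Let $\xi_k$ be the indicator of $f(X_k)\le\max\{t_k,a+\epsilon\}$, and let $r_k$ be its conditional mean given the past. The *shortfall* is

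$$
W=\sup_{n\ge0}\ \mathbb E\sum_{k=1}^{\min\{n,N-1\}}(B-r_k)\mathbf 1\{t_k>a\}.
$$

**Theorem 1.** *Let $R\ge\max\{y^*-a,\epsilon\}$ and $\ell=\ln(R/\epsilon)$. Run variation a with $\beta=B$ and $w$ uniform on $[Y_0-R,Y_0]$. For every branching strategy, family $\tilde p$ and surrogate,*

$$
\mathbb E[N]\le1+\frac{\ell+1+\lambda_BW}{C_B}. \tag{3}
$$

*Under Assumption 1 we have $W=0$, and for every integer $n>\ell/C_B$,*

$$
P(N>n+1)\le\exp\left(-\frac{(nC_B-\ell)^2}{2\lambda_B^2Bn}\right). \tag{4}
$$

**Proof.** Condition on $Y_0$. We may assume $Y_0>a+\epsilon$. Let $I=(a,a+\epsilon]$, and let $w_k(I)$ be its mass after $k$ calls, so that $w_0(I)=e^{-\ell}$. We keep $\beta$ general for later use, and define

$$
\Delta_k=C_\beta+\lambda_\beta(\xi_k-\beta)\mathbf 1\{t_k>a\}.
$$

We claim that $w_k(I)\ge e^{\Delta_k}w_{k-1}(I)$ whenever $Y_k>a+\epsilon$. In that case truncation at $Y_k$ removes no mass from $I$. There are three possibilities, and each uses the identities (A1).

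- If $t_k\le a$, the call fails and the density on $I$ is unchanged before renormalization. The total mass is at most $1-\beta q_\beta=e^{-C_\beta}$. The factor is therefore at least $e^{C_\beta}$.
- If $t_k>a$ and $\xi_k=0$, the call fails. The factor is at least $(1-\beta)e^{C_\beta}=e^{\Delta_k}$.
- If $t_k>a$ and $\xi_k=1$, then $a+\epsilon<f(X_k)\le t_k$. The remaining mass is at most $q_\beta$, so the factor is at least $1/q_\beta=e^{\Delta_k}$.

Since $w_n(I)\le1$, it follows that

$$
\sum_{k=1}^n\Delta_k\le\ln\frac1{w_0(I)}\qquad\text{whenever }Y_n>a+\epsilon. \tag{5}
$$

Now take $\beta=B$. By (A2), every $\Delta_k$ is at most 1, including that of the final call. Hence

$$
\sum_{k=1}^{\min\{n,N-1\}}\Delta_k\le\ell+1.
$$

The event $\{k\le N-1\}$ is determined before call $k$. Taking expectations gives $C_B\,\mathbb E\min\{n,N-1\}\le\ell+1+\lambda_BW$. Letting $n\to\infty$ proves (3).

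Under Assumption 1, $r_k\ge B$ whenever $t_k>a$ and $k\le N-1$, so $W=0$. For these calls and $s\ge0$,

$$
\mathbb E\big[e^{s(B-\xi_k)}\mid\text{past}\big]\le e^{B(s+e^{-s}-1)}\le e^{Bs^2/2}.
$$

On $\{N>n+1\}$, inequality (5) gives $\sum_{k\le n}(B-\xi_k)\mathbf 1\{t_k>a\}\ge(nC_B-\ell)/\lambda_B$. The exponential Markov inequality with $s=(nC_B-\ell)/(\lambda_BBn)$ proves (4). ∎

The shortfall also covers a start-up period. This matters because the one-element partition $\{S\}$ satisfies (H3) only if $B\le v_S(y_*+\epsilon)/v_S$. If Assumption 1 holds after the first $T$ calls, then $W\le B\,\mathbb E[T]$. The cost of refining the partition is thus added to the bound, and does not multiply it.

The incumbent rule needs no knowledge of $B$ or $R$. The next theorem shows that a dimension-free bound does not need it either.

**Theorem 2.** *There is an absolute constant $c$ such that, under Assumption 1 and for any $R\ge\max\{y^*-a,\epsilon\}$, variation b satisfies*

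$$
\mathbb E[N(a+\epsilon)]\le\frac cB\ln\frac{(1+R)^2}{\epsilon}.
$$

**Proof.** Condition on $Y_0>a+\epsilon$, and say that the search is *finished* once $Y\le a+\epsilon$. Claim $i$ is *true* if $u_i\le F(a)$. Until the search is finished, a true claim remains standing and is never reset.

Let $i_*\ge1$ be the least integer with $2^{i_*}\ge\ln((1+R)^2/\epsilon)$. Then

$$
F(a+\epsilon)-F(a)\ge\frac{\epsilon}{(1+R)^2}\ge\exp(-2^{i_*}).
$$

So the search is finished if claim $i_*$ is true.

*One run.* Consider part 2 of an epoch, with $\mu=2^i$ and $n=2^j$. We show that, conditionally on the past,

$$
P(\text{the search is unfinished and the new claim is false})\le e^{4\mu-Bn/22}. \tag{6}
$$

This is trivial if $n<4e\mu$, so assume $\beta=2e\mu/n\le1/2$. We may also assume that $F(Y)>F(a)+e^{-\mu}$ at the start of the run. Define $\epsilon'\ge\epsilon$ by

$$
F(a+\epsilon')=\max\{F(a)+e^{-\mu},F(a+\epsilon)\}.
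$$

On the event in (6), the run does not reach $a+\epsilon'$. The interval $(a,a+\epsilon']$ has initial mass at least $e^{-\mu}$.

Let $n'$ count the calls of the run with target above $a$, and let $s$ be the sum of their $\xi_k$, defined with $\epsilon'$. Inequality (5) gives $nC_\beta+\lambda_\beta(s-\beta n')\le\mu$. Since $nC_\beta\ge2\mu$ and $\lambda_\beta\le2$, we obtain $\beta n'-s\ge\mu/2$. Therefore $n'\ge n/(4e)$ and $s\le2e\mu$.

By Assumption 1, the running value of $2^{-s}e^{Bn'/2}$, stopped on reaching $a+\epsilon'$, is a supermartingale. The probability in (6) is thus at most $2^{2e\mu}e^{-Bn/(8e)}$, which proves (6).

*Successive epochs.* Fix an integer $k$ with $x=B2^k\ge176$. Suppose that claims $1,\dots,i-1$ are true at the start of epoch $k+i$.

If claim $i$ is standing and false, its target exceeds $a$. Because $2^i/(i(i+1))\ge i/5$, it is allotted at least $2^ki/10$ calls. It survives these calls, with the search unfinished, with probability at most $e^{-xi/10}$.

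If claim $i$ is not standing after part 1, then part 2 resets it. By (6), the new claim is false with the search unfinished with probability at most $e^{-2^ix/44}\le e^{-xi/22}$.

The first $j$ epochs and $X_0$ use fewer than $2^{j+2}$ evaluations. A union bound over $i\le i_*$ gives

$$
P\big(N>2^{k+i_*+2}\big)\le3\exp(-B2^k/22).
$$

Summing over $k$, starting from its least admissible value, gives $\mathbb E[N]=O(2^{i_*}/B)$. Finally, $2^{i_*}\le2\ln((1+R)^2/\epsilon)$. ∎

A sampler built from data may be reliable only for targets close to the incumbent. The next assumption describes this case.

**Assumption 2: Limited reach.** There is $\theta\in(0,1)$ such that, whenever $Y>y_*+\epsilon$ and $Y-\theta(Y-y_*)\le t<Y$, a call with target $t$ satisfies $P(f(X)\le\max\{t,y_*+\epsilon\}\mid\text{past})\ge B$.

**Theorem 3.** *Let $R\ge\max\{y^*-y_*,\epsilon\}$. Under Assumption 2, variation c, which does not use $\theta$, satisfies*

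$$
\mathbb E[N(y_*+\epsilon)]\le1+\frac{22\ln(R/\epsilon)+3}{B\theta}.
$$

**Proof.** While $Y>y_*+\epsilon$, put

$$
\Gamma=\ln\frac{Y-y_*}{\epsilon},\qquad x=\ln\frac{\delta}{\theta(Y-y_*)},\qquad \Phi=\frac{10}{\theta}\Gamma+\Big|x+\frac12\Big|+1.
$$

Put $\Phi=0$ afterwards, so that the final call lowers $\Phi$ by at least 1. For any other call, update $\delta$ first and $Y$ second. A decrease of $\Gamma$ by $s$ lowers $\Phi$ by at least $9s/\theta$.

A success with $x<-3/2$ lowers $|x+1/2|$ by 1 through the update of $\delta$. A success with $x\ge-3/2$ raises it by at most 1. In the latter case $s\ge\delta/(Y-y_*)\ge\theta e^{-3/2}$, and $9e^{-3/2}>2$. So every success lowers $\Phi$ by at least 1.

A failure raises $\Phi$ by at most $B/2$, and lowers it by at least $B/2$ if $x>0$. If $x\le0$, the call succeeds or is final with probability at least $B$. The expected decrease of $\Phi$ is therefore always at least $B/2$. Initially $\Phi\le(11\ln(R/\epsilon)+3/2)/\theta$, and summing the expected decreases proves the theorem. ∎

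For fixed $B$, the bound is thus sublinear in $d$ as soon as $\theta d\to\infty$. We now turn to the unmodified algorithm, assuming the bettering bound only at the incumbent. Let $p(y)=v_S(y)/v_S$ and $p_\epsilon=p(y_*+\epsilon)$.

**Theorem 4.** *Suppose $p$ increases strictly and continuously from 0 to 1 on $[y_*,y^*]$. Assume (H1), (H2), and $b(Y)\ge B\ge p_\epsilon$ whenever $Y>y_*+\epsilon$. Then the incumbent rule satisfies*

$$
\mathbb E[N(y_*+\epsilon)]\le\frac1B\Big(1+\ln\frac B{p_\epsilon}\Big). \tag{7}
$$

**Proof.** Let $V=p(Y)$, and let $V'$ be its next value. Condition (H1) with $t'=y^*$ gives $b(Y)\ge V$ and $G_Y(y)\ge b(Y)p(y)/V$ for $y_*<y<Y$. With (H2), this yields

$$
P(V'\le u\mid\text{past})\ge\frac{u\max\{B,V\}}V\qquad(0<u<V).
$$

The same inequality holds for $X_0$ if we start from $V=1$.

Define $\phi(v)=0$ for $v\le p_\epsilon$, and $\phi(v)=B^{-1}(1+\ln(\min\{v,B\}/p_\epsilon))$ otherwise. For $V>p_\epsilon$,

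$$
\mathbb E[\phi(V)-\phi(V')\mid\text{past}]=\int_{[p_\epsilon,V)}P(V'\le u\mid\text{past})\,d\phi(u)\ge\frac{\max\{B,V\}}V\cdot\frac{\min\{B,V\}}B=1.
$$

Hence $\mathbb E[N]\le\phi(1)$. ∎

The requirement $B\ge p_\epsilon$ costs nothing, since $b(Y)\ge p(Y)$. Because $1+\ln B<B$, bound (7) is strictly below the bound $1+B^{-1}\ln(1/p_\epsilon)$ from which (1) is derived.

**Corollary 1.** *Let $f$ be $L$-Lipschitz, let $S$ have diameter at most $D$, and let $\epsilon\le LD$. Under (H1)–(H3), variation a with $\beta=B$ and $R=LD$ satisfies (2), and variation b satisfies*

$$
\mathbb E[N(y_*+\epsilon)]\le\frac cB\ln\frac{(1+LD)^2}{\epsilon}.
$$

*Under (H2) and (H3) alone, the same bounds hold for $N(y_*+2\epsilon)$.*

**Proof.** We have $y^*-y_*\le LD$. Apply Lemma 1 and Theorems 1 and 2. ∎

**Corollary 2.** *Let $S$ be finite, let $g$ be the gap between the two smallest distinct values of $f$, and let $R\ge y^*-y_*$. Assume (H2) and $b(z)\ge B$ for $y_*<z\le y^*$. Then variation a satisfies*

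$$
\mathbb E[N(y_*)]\le1+\frac{1+\ln(R/g)}{C_B}.
$$

**Proof.** Assumption 1 holds with $a=y_*$ for every $\epsilon<g$, and variation a does not depend on $\epsilon$. Let $\epsilon\uparrow g$ in (3). ∎

For an integer-valued objective whose range is polynomial in $d$, this bound is $O(B^{-1}\ln d)$. Corollary 2 of [1] states the bound $2+d\ln n$ on the lattice $\{1,\dots,n\}^d$. That statement needs a factor depending on $B$. Uniform sampling meets its hypotheses with $B=n^{-d}$, yet takes $n^d$ evaluations on average to find a unique minimizer.

## 4 Worst-Case Test Problems

### 4.1 The incumbent rule needs the factor $d$

Take $f(x)=\|x\|$ on the unit ball, so that $p_\epsilon=\epsilon^d$. Fix $\eta>0$. Partition the ball into shells at the volume fractions $v_j=(1+\eta)^{-j}$, ending at the first $v_j\le p_\epsilon$.

For a parameter $t$, choose the largest $v_j\le p(t)$, or the last $v_j$ if there is none. Spread mass $\max\{B,v_j\}$ uniformly on the central ball of volume fraction $v_j$, and spread the rest uniformly outside it. Conditions (H2) and (H3) hold.

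As a function of $u=p(y)$, the resulting distribution function $G^{(j)}$ is concave, with its only break at $v_j$. Let $v_j<v_{j'}$. On $(0,v_{j'}]$, the ratio $G^{(j)}/G^{(j')}$ is a concave function divided by a linear one, both vanishing at 0, so it is non-increasing. On $[v_{j'},1]$ it is a ratio of affine functions that starts at a value at least 1 and ends at 1. This proves (H1).

Here $P(V'\le u\mid\text{past})\le(1+\eta)u\max\{B,V\}/V$ for $u<V$. The expected decrease of $\phi$ is therefore at most $1+\eta$, and for $\epsilon^d\le B$,

$$
\mathbb E[N(y_*+\epsilon)]\ge\frac{1+\ln B+d\ln(1/\epsilon)}{(1+\eta)B}.
$$

So (7) is sharp, and the factor $d$ cannot be removed without changing the rule.

### 4.2 No algorithm improves the constant $1/C_B$

**Theorem 5.** *For $B,\eta\in(0,1)$ there are $d_0$ and $\epsilon_0>0$ with the following property. For all $d\ge d_0$ and $\epsilon\le\epsilon_0$, there exist a partition of the unit ball $S\subset\mathbb R^d$, a family $\tilde p(\cdot)$, and a finite set $\mathcal F$ of 16-Lipschitz functions such that:*

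1. *Every $f\in\mathcal F$ satisfies (H1)–(H3) with uniform sampling within subregions.*
2. *Every randomized algorithm has, for some $f\in\mathcal F$,*
$$
\mathbb E[N(y_*+\epsilon)]\ge(1-\eta)\frac{\ln(LD/\epsilon)}{C_B},\qquad L=16,\ D=2.
$$

*The algorithm may know the partition, $\tilde p(\cdot)$ and $\mathcal F$, and may evaluate $f$ anywhere in $S$.*

Uniform sampling also satisfies Assumption 2.2 of [1]. The construction hides the base-$K$ digits of $-y_*$ in nested wells, so that each digit must be learned through a Z-channel.

**Proof.** *Parameters.* By Lemma 2 in Appendix B, we can choose $K\ge8$ with $\mu_K\ge(1-\eta/2)\ln K/C_B+2$. Choose rationals $\alpha\in[B,1]$ and $\gamma\in(0,B]$, and an integer $n$, such that

$$
\alpha-B+\gamma+K^2/n\le K^{-4} \tag{8}
$$

and such that $n\gamma^g$ and $n\alpha\gamma^g$ are integers for $0\le g\le K$. Choose $d_0$ so that, for $d\ge d_0$,

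$$
Kn\le(3/2)^d,\qquad Kn4^{-d}\le\gamma,\qquad\Big(1-\frac1{4K}\Big)^d\le\gamma. \tag{9}
$$

Put $H=\lfloor\log_K(1/(2\epsilon))\rfloor$.

*The partition.* A maximal $\frac12$-separated subset of the ball of radius $\frac34$ has at least $(3/2)^d$ points. So $S$ contains $Kn$ disjoint open balls of radius $\frac14$, which we call the stage-1 *wells*. Label them by the pairs consisting of a *digit* in $\{0,\dots,K-1\}$ and a *color* in $\{1,\dots,n\}$.

The *core* of a well is the concentric ball of half its radius. Place a scaled copy of the labeled arrangement in every core to obtain the stage-2 wells, and continue to stage $H$. A stage-$h$ well has radius $2\cdot8^{-h}$. Its *ancestors* are the wells of earlier stages that contain it.

The subregions are the cores of the stage-$H$ wells, called *leaves*, and the remainder of $S$. Each leaf has a string of $H$ digits and a string of $H$ colors. For $-1<t<0$, let $\tilde p(t)$ be uniform on the $n^H$ leaves whose digits are the first $H$ base-$K$ digits of $-t$. For all other $t$, let it give the uniform distribution on $S$.

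*The functions.* Independently for each stage $h$, draw $J_h$ uniformly from $\{1,\dots,K-1\}$, and draw two tables $A_h$ and $A_h'$. Each table assigns a *grade* in $\{0,\dots,J_h\}$ to every label, with one row per digit. Given $J_h$, the rows are independent, uniformly random arrangements. For $1\le g\le J_h$, the fraction of entries in row $i$ that are at least $g$ is

$$
\text{in }A_h:\quad\begin{cases}\alpha\gamma^{\max\{g-i-1,0\}},&i<J_h,\\1,&i=J_h,\\0,&i>J_h,\end{cases}\qquad\qquad\text{in }A'_h:\quad\gamma^g.
$$

A stage-$h$ well takes its grade from $A_h$ if its ancestors have digits $J_1,\dots,J_{h-1}$, and from $A'_h$ otherwise. It is *full* if its grade is $J_h$, and *live* if all its ancestors are full.

Let $\Psi$ equal $g$ on $[g,g+\frac12]$ for each integer $g\ge0$, and be linear in between. A live stage-$h$ well with center $o$, radius $r$ and grade $g$ contributes

$$
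K^{-h}\min\{g,\Psi(s(x))\},\qquad s(x)=2K\big(1-\|x-o\|/r\big),
$$

at its own points, and zero elsewhere. The *depth* of a point is the sum of all contributions, and $f$ is minus the depth. Let $\mathcal F$ be the set of functions that can arise.

Each contribution is continuous, is constant on the core of its well, and has slope at most $16(8/K)^{h-1}\le16$. The contributions vary on disjoint shells, so $f$ is 16-Lipschitz. With $P_h=\sum_{l\le h}J_lK^{-l}$, we have $y^*=0$ and $y_*=-P_H$.

*The hypotheses.* Call the depths $0$ and $P_{h-1}+gK^{-h}$, for $1\le h\le H$ and $1\le g\le J_h$, *terraces*. For a terrace $\zeta<P_H$, let

$$
\kappa_t(\zeta)=P(\text{depth}>\zeta\mid\text{depth}\ge\zeta)
$$

when sampling with $\tilde p(t)$.

Let $y_*<t<0$. Let $h$ be the first position at which the digit $i$ of $-t$ differs from $J_h$. Then $i<J_h$. The sampled colors are independent and uniform, and the sampled depth is always a terrace. The tables give

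$$
\kappa_t(\zeta)=\begin{cases}\alpha,&\zeta=P_{h-1},\\ \gamma,&\zeta\ge P_{h-1}+(i+1)K^{-h},\\1,&\text{otherwise.}\end{cases}
$$

Since $-t<P_{h-1}+(i+1)K^{-h}$, we get $b(t)\ge\alpha\ge B$. Also $b(0)=1$, so (H3) holds. As $t$ decreases, the pair $(h,i)$ increases lexicographically, and no $\kappa_t(\zeta)$ decreases.

For $t=0$, sampling is uniform on $S$. Let $\zeta=P_{h-1}+gK^{-h}$ with $1\le g\le J_h$. The set $\{\text{depth}\ge\zeta\}$ is the union of the balls $\{s\ge g\}$ in the live stage-$h$ wells of grade at least $g$. The set $\{\text{depth}>\zeta\}$ lies in the corresponding balls $\{s\ge g+\frac12\}$. The ratio of the radii is at most $1-1/(4K)$, so $\kappa_0(\zeta)\le\gamma$ by (9). Likewise $\kappa_0(0)\le Kn4^{-d}\le\gamma$.

For $y_*<t<0$, the ratio $G_t(y)/G_t(z)$ equals the product of $\kappa_t(\zeta)$ over the terraces in $[-z,-y)$. For $t=0$ it is at most the corresponding product. This proves (H1). Condition (H2) holds with equality.

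*The number of evaluations.* Draw $f$ as above, and assume $\mathbb E[N]<\infty$. Put $\tau_0=1$. Let $\tau_h$ be the index of the first evaluation in a live, full stage-$h$ well. An $\epsilon$-optimal point has depth greater than $P_H-K^{-H}$, so

$$
\tau_0\le\tau_1\le\dots\le\tau_H\le N.
$$

Fix $h$, the algorithm's random seed, and the data of all stages before $h$. This determines the first $\tau_{h-1}$ evaluation points. Each evaluation with index in $[\tau_{h-1},\tau_h)$ depends on the remaining data through at most one entry of $A_h$ or $A_h'$. The time $\tau_h$ is the first at which an entry equal to $J_h$ is read.

Compare the entries with the following ideal law, under which they are independent given $J_h$:

- In row $i<J_h$ of $A_h$, an entry is $i+1$ with probability $B$ and 0 otherwise.
- In row $J_h$ of $A_h$, every entry is $J_h$.
- All other entries of both tables are 0.

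Given $J_h$ and fewer than $K^2$ entries already read, (8) shows that a new entry is within total variation distance $K^{-4}$ of its ideal law. The first $K^2$ evaluations of the stage can therefore be coupled with the ideal process, with failure probability at most $K^{-2}$.

In the ideal process, the grade $J_h$ occurs only in rows $J_h-1$ and $J_h$ of $A_h$. Until it reads one of these rows, the algorithm plays the game of Lemma 2. Evaluations that read no new entry of $A_h$ only add to its cost. Hence

$$
\mathbb E\min\{\tau_h-\tau_{h-1}+1,K^2\}\ge\mu_K-1.
$$

Summing over $h$ gives

$$
\mathbb E[N]\ge H(\mu_K-2)\ge\Big(1-\frac\eta2\Big)\frac{\ln(LD/\epsilon)-\ln(64K)}{C_B}.
$$

For small $\epsilon$ this exceeds the stated bound. It is an average over $\mathcal F$, so the bound holds for some $f\in\mathcal F$. ∎

## 5 Conclusion

Under the hypotheses of the BASSO analysis, linear growth in the dimension is a property of the incumbent rule. Choosing the parameter by probabilistic bisection replaces $d/B$ by $1/C_B\le e/B$, and this constant is optimal in the limit of large dimension. All remaining dependence on $d$ is through $B$ and the logarithm of the range of $f$.

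For the design of subregion probabilities, the results point to one quantity: the probability of attaining a requested level below the incumbent. Constructing samplers that keep it large on useful classes of functions remains open. So does the exact optimal constant in a given small dimension.

## Appendix A: Constants of the Z-Channel

We omit the subscript $\beta$. Since $\ln\rho=-\lambda(1-\beta)$, the definitions give

$$
1-\beta q=e^{-C},\qquad C+\lambda(1-\beta)=\ln(1/q),\qquad C-\lambda\beta=C+\ln(1-\beta). \tag{A1}
$$

Consequently, both Bernoulli$(0)$ and Bernoulli$(\beta)$ have Kullback–Leibler divergence exactly $C$ from Bernoulli$(\beta q)$. We also use

$$
\beta/e\le C\le\ln2,\qquad\ln(1/q)\le1,\qquad\lambda\le2\ \text{ for }\beta\le1/2. \tag{A2}
$$

To prove these, note that

$$
\ln\rho=-1+\sum_{j\ge1}\frac{\beta^j}{j(j+1)}\in\Big[-1+\frac\beta2,\,0\Big].
$$

Thus $C\le\ln2$. Also $1/q=1/\rho+\beta\le e^{1-\beta/2}+\beta\le e$, by convexity and the values at $\beta=0$ and $\beta=1$.

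Put $x=(\beta/e)(1+\beta/2)$. Then $x\le\beta\rho\le\beta$, so $C\ge\ln(1+x)\ge x/(1+x/2)\ge\beta/e$. Finally, $\lambda$ is increasing in $\beta$ and equals $2\ln2$ at $\beta=1/2$.

## Appendix B: Lemma for the Lower Bound

Let $J$ be uniform on $\{1,\dots,K-1\}$. A player names digits $i\in\{0,\dots,K-1\}$ one at a time. The game ends when $i\in\{J-1,J\}$. Otherwise the player receives an independent Bernoulli$(B)$ bit if $i<J$, and the bit 0 if $i>J$. Let $T$ be the number of moves, and let $\mu_K$ be the least possible value of $\mathbb E\min\{T,K^2\}$.

**Lemma 2.** *For fixed $B$, we have $\mu_K\ge(1-o(1))\ln K/C_B$ as $K\to\infty$.*

**Proof.** Take an optimal strategy, which we may assume deterministic. After $K^2$ moves, let it name all digits in turn. Its length is then bounded, and by Markov's inequality its mean $\mu$ is at most $(1+1/K)\mu_K$.

Run the strategy without stopping on an arbitrary bit sequence. Let $T_j$ be the first move that names $j-1$ or $j$, and put $\pi(k)=1/(k(k+1))$. At most two values of $j$ share the same $T_j$, so $\sum_j\pi(T_j)\le2$.

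Let $P_j$ be the law of the game given $J=j$. Let $P^\circ$ be the law of independent Bernoulli$(Bq_B)$ bits. Let $\Lambda_j$ be the likelihood ratio of $P_j$ to $P^\circ$ for the first $T_j-1$ bits. By Appendix A and optional stopping, $\mathbb E_j\ln\Lambda_j=C_B\,\mathbb E_j[T_j-1]$. Changing measure gives

$$
\frac1{K-1}\sum_j\mathbb E_j\frac{\pi(T_j)}{\Lambda_j}\le\frac1{K-1}\,\mathbb E^\circ\sum_j\pi(T_j)\le\frac2{K-1}.
$$

Jensen's inequality and $\pi(k)\ge(k+1)^{-2}$ now give

$$
\ln\frac{K-1}2\le C_B\,\mu+2\ln(\mu+1).
$$

Either $\mu\ge\ln K/C_B$, or the last term is $O(\ln\ln K)$. The lemma follows in both cases. ∎
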